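# Optimal Black-Box Confidence Boosting for Convex Problems: A Sharp Threshold at Twice the Expected Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic solver for a convex problem typically guarantees an expected error of at most $\epsilon$. We determine how many runs of such a solver are needed to obtain error at most $c\epsilon$ with probability $1-\delta$. Each run may add a convex constraint and a convex penalty, and nothing is observed except the returned points. Uniformly over the dimension, the optimal expected number of runs is $\Theta(\log(1/\delta))$ for $c>2$ and $\Theta(\log(1/\delta)\log\log(1/\delta))$ for $1<c\le 2$. For $c\le1$ no finite number suffices. The algorithms need no function values, gradients, smoothness or strong convexity, and their cost involves no condition number. For convex compositional problems with heavy-tailed noise, this removes the three drawbacks of boosting identified by Yan, Man and Yang.

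## 1 Introduction

We study the problem
$$\min_{w\in\mathbb R^d}F(w),\tag{1}$$
where $F$ is proper, closed and convex, with finite optimal value $F_*$. The motivating case is the compositional objective $F(w)=f(\mathbb E_\xi[g(w;\xi)])+r(w)$. Under heavy-tailed noise, most methods for this objective bound only the expected error. Choosing the best of several runs is hard, since plug-in estimates of both $F$ and its gradient are biased.

Yan, Man and Yang [1] considered boosting such methods with the proxBoost procedure of Davis et al. [2]. They set it aside for three reasons: it needs strong convexity, it treats a non-smooth $r$ by a different algorithm, and it loses logarithmic factors in the condition number. They designed a single-trial method instead. Their objections concern one particular procedure, which leaves a more basic question.

*If we can do nothing but rerun a solver, how much of its expectation bound can be kept at high confidence, and how many runs does this take?*

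Let $N(c,\delta)$ be the expected number of runs needed, in the worst case over problems and dimensions, to turn an expected error of $\epsilon$ into an error of at most $c\epsilon$ with probability $1-\delta$. Section 3 gives the exact model. We prove that, for fixed $c$ and $\delta\to0$,
$$
N(c,\delta)=\begin{cases}\Theta\big(\log\frac1\delta\big), & c>2,\\[2pt] \Theta\big(\log\frac1\delta\,\log\log\frac1\delta\big), & 1<c\le2,\\[2pt] \infty, & c\le 1.\end{cases}\tag{2}
$$
Our contributions are the following.

- We give a test that uses the solver to certify an average of its own outputs. It yields error $36\epsilon$ with at most $12\lceil\log_2(2/\delta)\rceil$ expected runs, for every convex $F$. A refinement reaches every $c>2$.
- We reach every $c>1$ by applying the test at all scales, which costs a factor $\log\log(1/\delta)$. A simpler algorithm with a fixed budget costs a further factor $\sqrt{\log\log(1/\delta)}$.
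- We prove matching lower bounds for all adaptive randomized procedures. In particular, the factor $\log\log(1/\delta)$ is necessary as soon as $c\le2$.

We know of no earlier procedure that boosts general convex problems from solver calls alone at a cost free of both the dimension and the condition number. The threshold in (2) also appears to be new.

## 2 Related Work

**Stochastic Compositional Problems.** Wang, Fang and Liu [3] proved rates in expectation for compositional gradient methods. Zhang and Lan [4] obtained optimal rates in expectation when the layers are convex and suitably monotone. Yan, Man and Yang [1] studied heavy-tailed noise under optimal strong convexity, also called quadratic growth. They combined robust mean estimation with truncation and shrinking balls, following Nazin et al. [5]. These works analyze specific iterations, whereas we treat the iteration as a black box.

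**Confidence Boosting.** Robust distance estimation [6, 7] selects one of several outputs by clustering. For a smooth strongly convex objective with condition number $\kappa$, it loses a factor $\kappa$ in accuracy. The closest work to ours is proxBoost [2], which makes $O(\log\kappa\,\log(\log\kappa/\delta))$ calls and loses a factor $O(\log\kappa)$. Its composite version, like the method of Liang [8], also estimates gradients. Other approaches compare candidates using validation samples [9] or stochastic gradients along segments [10]. The Radon machine [11] uses only the outputs, but its number of runs grows with the dimension.

Our model asks more of the solver than proxBoost does. We add constraints and linear terms where proxBoost adds quadratic terms. We also use a bound in expectation where proxBoost needs only a constant success probability.

**Tools.** Generating a candidate and then testing it is a standard way to amplify confidence; see [12]. A tournament of line searches appears in [10]. The polytope in our test is a zonoid trimmed region of Koshevoy and Mosler [13]. The multiscale analysis uses a Calderón–Zygmund stopping argument, and the lower bound uses Spitzer's identity [14].

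## 3 Preliminaries

We access $F$ only through a solver $\mathcal A$ of the following kind.

**Assumption 1.** A call $\mathcal A(C,\psi)$ takes a nonempty closed convex set $C$ and a convex function $\psi:\mathbb R^d\to\mathbb R$, and returns a point $x\in C$. Whenever $\inf_C(F+\psi)$ is finite, the *error*
$$F(x)+\psi(x)-\inf_C(F+\psi)$$
has expectation at most $\epsilon$, conditionally on everything that precedes the call.

**Remark.** Only a first moment is assumed, and the law of the answer may change from call to call. In the compositional problem, $C$ and $\psi$ can be absorbed into $r$, so each call is again a compositional problem. Our algorithms use only affine $\psi$, with $C$ equal to $\mathbb R^d$ or to a polytope inside the convex hull of earlier answers. The lower bounds allow all calls.

A *$(c,\delta)$-booster* is an adaptive, possibly randomized procedure that knows $d$ and $\epsilon$ and sees only the answers of $\mathcal A$. For every $F$ and every solver satisfying Assumption 1, it must return $\hat w$ with $\Pr(F(\hat w)-F_*>c\epsilon)\le\delta$. Its cost is its worst-case expected number of calls. We let $N(c,\delta)$ be the supremum over $d$ of the infimum of this cost. All procedures and selections are taken to be measurable.

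Except in Section 7, we normalize $F_*=0$ and $\epsilon=1$. For general $\epsilon$, multiply every $\psi$ below by $\epsilon$. We write $\ell=\log(1/\delta)$, and asymptotic bounds refer to $\delta\to0$.

We use two standard facts.

- If each of $n$ successive events has conditional probability at most $p$, then at least $k$ of them occur with probability at most $\binom nkp^k$.
- (Azuma–Hoeffding.) If $n$ successive variables lie in $[0,\tau]$ and have conditional means at most $a$, then their average is at least $a+\eta$ with probability at most $e^{-2n\eta^2/\tau^2}$.

Our first ingredient merges two points. The result is usually no worse than the average of their values, and not much worse than the smaller value.

> **Algorithm 1: Merge$(a,b,k)$**
> 1. If $a=b$, return $a$. Otherwise parametrize $[a,b]$ by $w(s)=(1-s)a+sb$, and extend $s$ to an affine function on $\mathbb R^d$.
> 2. Call $\mathcal A([a,b],\psi)$ a total of $2k-1$ times for each of $\psi=0$, $\psi=48s$ and $\psi=-48s$. Let $s_0,s_+,s_-$ be the respective medians of the returned parameters.
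> 3. If $s_+\le\frac12\le s_-$, return $w(\frac12)$. Otherwise return $w(s_0)$.

**Lemma 1.** Let $F(a),F(b)<\infty$ and $x=\mathrm{Merge}(a,b,k)$. There is a random variable $E\ge0$ with $\Pr(E>t)\le(4/t)^k$ for all $t>0$, such that
$$F(x)\le\min\{F(a),F(b)\}+48+E,\qquad F(x)\le\frac{F(a)+F(b)}2+\frac32(E-8)_+.$$

For $\eta\in(0,\frac12]$, the procedure $\mathrm{Draw}(\eta)$ calls $\mathcal A(\mathbb R^d,0)$ twice and merges the two answers with $k=\lceil\log_2(8/\eta)\rceil$. This creates a second moment while almost preserving the first.

**Lemma 2.** The point $x=\mathrm{Draw}(\eta)$ satisfies $\mathbb E[F(x)]\le1+\eta$ and $\mathbb E[F(x)^2]\le\sigma^2$, where $\sigma=56$.

Both lemmas hold conditionally on the past. Proofs omitted from the main text are in the appendix.

## 4 A Baseline: Boosting with a Fixed Budget

The simplest use of Algorithm 1 is a tournament. Place $2^J$ answers of $\mathcal A(\mathbb R^d,0)$ at the leaves of a complete binary tree. At each node of height $j$, merge the two children with parameter $k_j$. Return the root.

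**Theorem 1.** Suppose Assumption 1 holds, and let $\beta\in(0,\frac18]$. Let $J$ be the least positive integer with $2^J\ge R\ell/\beta^2$, where $R=56\sqrt{J/\beta}$. Set $k_j=\lceil2^{j+1}+\log_2(R/\beta^2)\rceil$. Then the tournament is a $(1+8\beta,\delta)$-booster, and it never makes more than $O_\beta(\ell\log^{3/2}\ell)$ calls.

**Remark.** This already has none of the three drawbacks listed in [1]. Its cost is not optimal, because a merge compares a point only with its sibling. The next section compares a point with the optimal value.

## 5 Optimal High Probability Bounds from Solver Calls

Let $m$ be the average of $n$ answers. A single bad answer can ruin $m$. In contrast, an average with the worst answers deleted is good with probability $1-e^{-\Omega(n)}$. We do not know which answers to delete, but all such averages lie in a known polytope $Q$.

We therefore ask the solver for a good point $y\in Q$. We then use a linear term to push the solver from $y$ through $m$ and out the other side. If it follows, $m$ lies between two points that are likely to be good, and convexity bounds $F(m)$.

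> **Algorithm 2: Test$(x_1,\dots,x_n;\beta,\lambda)$**, for $0<\beta\le\frac12$ and $\lambda>0$
> 1. Let $m=\frac1n\sum_ix_i$ and $Q=\big\{\sum_ip_ix_i:\ \sum_ip_i=1,\ 0\le p_i\le\frac1{(1-\beta)n}\big\}$.
> 2. Let $y=\mathcal A(Q,0)$. If $y=m$, pass. Otherwise define $y'$ by $m=(1-\beta)y+\beta y'$.
> 3. Parametrize $[y,y']$ by $(1-s)y+sy'$ and call $\mathcal A([y,y'],-\lambda s)$. Pass if the returned parameter is at least $\frac12$, and fail otherwise.

**Lemma 3.** Fix points with $F_i=F(x_i)<\infty$, and let
$$M=\min\Big\{\frac1{\beta n}\sum_iF_i,\ \Big(\frac1{\beta n}\sum_iF_i^2\Big)^{1/2}\Big\}.$$
Then, conditionally on the past,
$$\Pr(\text{fail})\le\frac{2(1+M)}\lambda,\qquad \Pr(\text{pass})\le\frac{1+2\beta}{F(m)-\min_QF-\beta\lambda}.\tag{3}$$
The second bound holds whenever its denominator is positive.

> **Algorithm 3: Boost**
>
> Repeat the chosen attempt until it accepts, then return $m=\frac1n\sum_ix_i$.
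>
> **Attempt A.** Let $n=2k$. Obtain each $x_i$ from $\mathcal A(\mathbb R^d,0)$. Run $n$ tests with $\beta=\frac12$ and $\lambda=24$. Accept if at least $k$ pass.
>
> **Attempt B.** Obtain each $x_i$ from $\mathrm{Draw}(\eta)$. Run $n$ tests with $\beta=(\eta^2/1000)^2$ and $\lambda=\eta/\beta$. Accept if at most $\eta n/4$ fail.
>
> **Attempt C.** Let $n$ be a power of two, $\theta=2300\sigma^2/\eta$ and $\rho=\sigma^2/\theta^2$. Obtain each $x_i$ from $\mathrm{Draw}(\eta)$. For every dyadic block $I\subseteq\{1,\dots,n\}$, run $2\lceil\log_2\theta\rceil|I|$ tests on $(x_i)_{i\in I}$ with $\beta=\frac12$ and $\lambda=96\theta$. Call $I$ *flagged* if at least half of its tests fail. Accept if the sizes of the flagged blocks sum to at most $18\rho n$.

**Theorem 2.** Suppose Assumption 1 holds.

(a) With Attempt A and $k=\lceil\log_2(2/\delta)\rceil$, Algorithm 3 is a $(36,\delta)$-booster with at most $12k$ expected calls.

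(b) Let $\eta\in(0,\frac12]$. With Attempt B and $n=\lceil2\log(4/\delta)/(\eta\beta)^2\rceil$, it is a $(2+8\eta,\delta)$-booster with $O_\eta(\ell)$ expected calls.

**Theorem 3.** Suppose Assumption 1 holds, and let $\eta\in(0,\frac12]$. With Attempt C and a suitable $n=O_\eta(\ell)$, Algorithm 3 is a $(1+3\eta,\delta)$-booster with $O_\eta(\ell\log\ell)$ expected calls.

**Remark.** The factor $2$ in Theorem 2(b) is the sum of two solver errors, one in producing the $x_i$ and one in minimizing over $Q$. Attempt C avoids the second error by using the tests only to rule out very large values. We have not optimized the dependence on $\eta$.

### 5.1 Analysis

In each case we prove two claims, conditionally on earlier attempts:

1. An attempt accepts with probability at least $\frac12$.
2. It accepts a point with $F(m)>c$ with probability at most $\delta/2$.

The expected number of attempts is then at most $2$, and the total failure probability is at most $\delta$.

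**Proof of Theorem 2.** (a) An attempt makes at most $6k$ calls. Since $\mathbb E M\le2$, (3) shows that the expected number of failed tests is at most $k/2$. Markov's inequality gives the first claim.

If at least $k$ points have $F_i\le8$, their average lies in $Q$, so $\min_QF\le8$. The opposite event has probability at most $\binom{2k}k8^{-k}\le2^{-k-1}$. If $\min_QF\le8$ and $F(m)>36$, each test passes with probability at most $\frac18$ by (3). The attempt then accepts with probability at most $2^{-k-1}$. The two probabilities sum to $2^{-k}\le\delta/2$.

(b) An attempt makes $O_\eta(n)$ calls. Lemma 2 gives $\mathbb EM\le56/\sqrt\beta$. By (3), the expected fraction of failed tests is at most $114\sqrt\beta/\eta\le\eta/8$. This gives the first claim.

Let $\tau=2/\beta$. Except with probability $e^{-n\eta^2\beta^2/2}$,
$$\frac1n\sum_i\min\{F_i,\tau\}\le1+2\eta\le2.$$
In that case at most $\beta n$ values exceed $\tau$, so the average of the other points lies in $Q$. Hence $\min_QF\le(1+2\eta)/(1-\beta)\le1+3\eta$.

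If also $F(m)>2+8\eta$, each test passes with probability at most $(1+2\beta)/(1+4\eta)\le1-\eta$. The attempt then accepts with probability at most $e^{-n\eta^2}$. By the choice of $n$, the two probabilities sum to at most $\delta/2$. ∎

**Proof of Theorem 3.** There are $1+\log_2n$ levels of blocks, so an attempt makes $O_\eta(n\log(2n))$ calls. For a block $I$, let $m_I$ be the average of its points and $\bar F_I$ the average of their values.

*Acceptance.* If $\bar F_I\le\theta$, each test on $I$ fails with probability at most $2(1+2\theta)/(96\theta)\le\frac1{16}$. With $h=\lceil\log_2\theta\rceil|I|$, the block is then flagged with probability at most
$$\binom{2h}h16^{-h}\le4^{-h}\le\theta^{-2|I|}.\tag{4}$$
The $F_i$ have conditional means at most $2$ and conditional variances at most $\sigma^2$. Chebyshev's inequality for martingale differences gives $\Pr(\bar F_I>\theta)\le4\rho/|I|$. The expected total size of the flagged blocks is therefore at most
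$$n\sum_{j\ge0}\big(4\rho\,2^{-j}+\theta^{-2^{j+1}}\big)\le9\rho n.$$
Markov's inequality gives the first claim.

*Few points lie in blocks with a bad average.* Let $\tau=50\theta$. We call a block

- *heavy* if $F(m_I)>\tau$;
- *crowded* if more than half of its points have $F_i>\theta$;
- *missed* if it is heavy but neither crowded nor flagged.

The polytope of a block that is not crowded contains a point of value at most $\theta$. If such a block is heavy, (3) shows that each of its tests passes with probability at most $2/\theta\le\frac1{16}$. As in (4), it is missed with conditional probability at most $\theta^{-2|I|}$.

Let $W$ be the total size of the missed blocks. There are fewer than $2n$ blocks, so
$$\mathbb Ee^W\le\prod_I\big(1+(e/\theta^2)^{|I|}\big)\le e^{2en/\theta^2}\le e^{\rho n/2}.$$
By Markov's inequality and Azuma–Hoeffding, the three bounds
$$W\le\rho n,\qquad\#\{i:F_i>\theta\}\le2\rho n,\qquad\frac1n\sum_i\min\{F_i,\tau\}\le1+2\eta\tag{5}$$
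hold except with probability $e^{-\rho n/2}+e^{-2\rho^2n}+e^{-2n\eta^2/\tau^2}$. Take $n$ to be the least power of two that makes this sum at most $\delta/2$.

Suppose (5) holds and the attempt accepts. The maximal crowded blocks are disjoint, so crowded blocks cover at most $4\rho n$ indices. Every heavy block is flagged, crowded or missed. Heavy blocks therefore cover at most $23\rho n<n$ indices. In particular, the full block is not heavy.

*Bounding $F(m)$.* Start from the full block, and split a block into its two halves whenever neither half is heavy. This ends in a partition into blocks that are not heavy. Each part is a singleton or has a heavy half, and the parts of the second kind have total size at most $46\rho n$. By convexity and (5),
$$F(m)\le\frac1n\sum_i\min\{F_i,\tau\}+46\rho\tau\le1+2\eta+\frac{2300\sigma^2}\theta=1+3\eta.\qquad∎$$

## 6 Matching Lower Bounds

We now show that neither the factor $2$ nor the extra logarithm can be avoided.

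**Theorem 4.** There is an absolute constant $T_0$ such that, for each integer $T\ge T_0$, the following holds in some dimension $d$. Suppose a $(c,\delta)$-booster in $\mathbb R^d$ has cost at most $T/10$.

(a) If $c\le1$, then $\delta\ge\frac25$.

(b) If $c\ge2$, then
$$\log\frac1\delta\le T\log(c-1)+\frac{4T}{\log T}.$$

**Remark.** At $c=2$, part (b) gives $N(2,\delta)=\Omega(\ell\log\ell)$. The same bound holds for smaller $c$ by monotonicity. For fixed $c>2$, it gives $N(c,\delta)=\Omega(\ell)$. Together with Theorems 2 and 3, this proves (2). The hard objectives are affine functions on a badly scaled simplex in very high dimension, and the booster is not told the simplex.

### 6.1 Analysis

Fix $T\ge2$ and put $\zeta=1/(10T)$. Let $K$ be a simplex whose vertices are divided into nonempty groups $1,\dots,T+1$. For $x\in K$, write $x[j]$ for the total barycentric weight of group $j$. For $v\in\mathbb R_+^T$, define
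$$F_v(x)=\sum_{j=1}^T(1+v_j)\,x[j]\quad\text{on }K,\qquad F_v=+\infty\quad\text{outside }K.$$
The minimum is $0$ and is attained on group $T+1$.

The first lemma shows that the solver can keep this last group hidden, whatever calls are made.

**Lemma 4.** There is a dimension $d=d(T)$ with the following property. For every booster in $\mathbb R^d$, there are a random simplex $K$, independent of the booster's randomness, and a rule giving a *default answer* $x_t\in C$ to each call $t\le T$. The rule depends only on $K$, $t$ and $(C,\psi)$. When the booster receives the default answers, both statements below hold with probability at least $\frac45$.

(i) For each call $t\le T$, either $C\cap K=\emptyset$, or the following holds. We have $x_t\in K$ and $x_t[j]=0$ for $j>t$, and for every $v\in\mathbb R_+^T$ the error of $x_t$ under $F_v$ is at most
$$x_t[t]+\sum_{j\le t}v_jx_t[j]+\zeta.\tag{6}$$

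(ii) If the booster stops within $T$ calls, its output lies outside $K$ or has zero weight on group $T+1$.

Thus the output already has value at least $1$. The second lemma adds a further $1$ by raising a few of the values $v_j$, at a scale that most calls cannot detect. Write $\log_+u=\log\max\{1,u\}$.

**Lemma 5.** There is a set $\mathcal V\subset[0,T^2]^T$ of at most $2T^{3\sqrt T}$ vectors, each with at most $\sqrt T$ nonzero entries, with the following property. For any probability vector $\pi\in\mathbb R^T$ and any $q_1,\dots,q_T\in\mathbb R_+^T$ with $\|q_t\|_1\le1$, some $v\in\mathcal V$ satisfies
$$\langle v,\pi\rangle\ge1,\qquad\sum_{t=1}^T\log_+\langle v,q_t\rangle\le2+\frac{\pi_0T}{\log T},$$
where $\pi_0=2\sum_{n\ge1}n^{-2}<4$.

**Proof of Theorem 4.** Take $K$ from Lemma 4. For each $v$, define a solver for $F_v$ as follows.

At call $t\le T$, if $C\cap K=\emptyset$, it returns $x_t$, and we set $e_t=0$. Otherwise let $e_t\in[0,\infty]$ be the error of $x_t$. The solver returns $x_t$ with probability $1/\max\{1,e_t\}$, and an exact minimizer with the remaining probability. After call $T$ it solves every feasible call exactly. This solver satisfies Assumption 1.

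Call the run on default answers the *default run*. Given $K$ and the booster's randomness, the solver reproduces its first $T$ calls with probability at least $\prod_t1/\max\{1,e_t\}$.

For $v=0$, this product is at least $(1+\zeta)^{-T}\ge0.9$ whenever (i) holds. By Markov's inequality, the booster exceeds $T$ calls with probability at most $0.1$. So the probability that (i) holds and the default run exceeds $T$ calls is at most $\frac19$.

Let $\mathcal E$ be the event that (i) and (ii) hold and the default run stops within $T$ calls. Then $\Pr(\mathcal E)\ge\frac45-\frac19\ge\frac12$. Let $\hat w$ be the output of the default run.

(a) Take $v=(\zeta,\dots,\zeta)$. On $\mathcal E$ we have $F_v(\hat w)\ge1+\zeta>c$ and $e_t\le1+2\zeta$. Averaging over $K$ gives $\delta\ge\frac12(1+2\zeta)^{-T}\ge\frac25$.

(b) Fix an outcome in $\mathcal E$. If $\hat w\in K$, let $\pi=(\hat w[j])_{j\le T}$. Otherwise let $\pi$ be any probability vector.

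Let $q_t$ have entries $x_t[j]/(1-x_t[t])$ for $j<t$, and zeros elsewhere. Set $q_t=0$ if call $t$ is not made, is infeasible, or has $x_t[t]=1$. Choose $v$ by Lemma 5 and put $b=(1+\zeta)(c-1)\ge1$. Then
$$F_{bv}(\hat w)\ge1+b>c.$$
By (6), the error of a feasible call under $F_{bv}$ satisfies
$$
\begin{aligned}
e_t&\le\zeta+x_t[t](1+bv_t)+(1-x_t[t])\,b\langle v,q_t\rangle\\
&\le(1+\zeta)\,b\,(1+v_t)\max\{1,\langle v,q_t\rangle\}.
\end{aligned}
$$
The last expression is at least $1$. Hence the solver for $F_{bv}$ reproduces the default run with probability at least $e^{-A}$, where
$$A=T\log(c-1)+\tfrac15+\sqrt T\log(1+T^2)+2+\frac{\pi_0T}{\log T}.$$

The chosen $v$ depends on the outcome, so we sum the failure probabilities over all $v\in\mathcal V$ and average over $K$. This gives $|\mathcal V|\,\delta\ge\frac12e^{-A}$. Since $\log|\mathcal V|=O(\sqrt T\log T)$ and $\pi_0<4$, the claim follows for large $T$. ∎

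## 7 Application to Compositional Problems

We return to the setting of [1]. The objective is $\mu$-optimal strongly convex, meaning that
$$F(w)-F_*\ge\frac\mu2\,\mathrm{dist}(w,\arg\min F)^2.$$
Suppose a method satisfies Assumption 1 with accuracy $\epsilon'$, for affine $\psi$ and sets $C$ inside a ball of radius $D$, using $\mathcal S(D,\epsilon')$ samples. Proximal methods whose bounds do not depend on $r$, such as the mini-batch method MSCG of [1], are of this kind. We combine Theorem 2(a) with the shrinking balls of [1, 5].

**Corollary 1.** Let $F(w_0)-F_*\le\epsilon_0$ and $0<\epsilon<\epsilon_0$. Put $\epsilon_j=\epsilon_0/2^j$, $D_j=\sqrt{2\epsilon_{j-1}/\mu}$ and $J=\lceil\log_2(\epsilon_0/\epsilon)\rceil$. One can find $w_J$ with $\Pr(F(w_J)-F_*>\epsilon)\le\delta$ using an expected number of samples at most
$$12\sum_{j=1}^J\big(\log_2(1/\delta)+J-j+3\big)\,\mathcal S(D_j,\epsilon_j/36).$$

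**Proof.** At stage $j$, restrict $F$ to the ball of radius $D_j$ around $w_{j-1}$. Apply Theorem 2(a) with accuracy $\epsilon_j/36$ and failure probability $\delta2^{-(J-j+1)}$, and call the result $w_j$.

If $F(w_{j-1})-F_*\le\epsilon_{j-1}$, the ball contains a minimizer of $F$. A successful stage then gives $F(w_j)-F_*\le\epsilon_j$. The failure probabilities sum to less than $\delta$. Each $w_j$ has finite value almost surely, so the bound on expected calls also holds after a failed stage. ∎

**Remark.** If $\mathcal S(D,\epsilon')\le GD^2/\epsilon'^2$ at these parameters, the total is $O\big(G\log(2/\delta)/(\mu\epsilon)\big)$. Boosting adds no factor of $\log\kappa$ or $\log\log(1/\epsilon)$. The minimizer need not be unique, and $r$ may be non-smooth. The bound counts samples only, and the added constraints can make each proximal step more expensive.

## 8 Conclusion

A solver for a convex problem can certify its own outputs. Any factor above $2$ in accuracy costs $\Theta(\log(1/\delta))$ expected calls. Factors in $(1,2]$ cost an extra $\log\log(1/\delta)$, and factors at most $1$ cannot be attained uniformly over the dimension.

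These tight bounds concern the expected number of calls. For a fixed budget, the gap between Theorems 1 and 4 remains open.

## Appendix A: Proofs in Section 3

### A.1 Proof of Lemma 1

If $a=b$, take $E=0$. Otherwise let $E$ be the largest error of the three medians, each measured in its own problem.

The sublevel sets of a convex function on a segment are intervals. So a median has error above $t$ only if at least $k$ of its $2k-1$ answers do. By Markov's inequality,
$$\Pr(E>t)\le3\binom{2k-1}kt^{-k}\le(4/t)^k.$$

Write $\varphi(s)=F(w(s))$ and $\varphi_*=\min_{[0,1]}\varphi$. Then
$$\varphi(s_0)\le\varphi_*+E,\qquad\varphi(s_\pm)\le\varphi_*+48+E.$$
If $s_+\le\frac12\le s_-$, both claims follow from convexity.

Otherwise the output is $w(s_0)$, and the first claim is immediate. If $s_+>\frac12$, comparing $s_+$ with $0$ gives $\varphi(0)\ge\varphi_*+24-E$. If $s_-<\frac12$, comparing $s_-$ with $1$ gives the same bound for $\varphi(1)$. In either case,
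$$\frac{\varphi(0)+\varphi(1)}2\ge\varphi_*+12-\frac E2\ge\varphi(s_0)-\frac32(E-8).\qquad∎$$

### A.2 Proof of Lemma 2

Since $k\ge3$, the second bound of Lemma 1 gives
$$\mathbb EF(x)\le1+\frac32\int_8^\infty(4/t)^k\,dt=1+\frac{12\cdot2^{-k}}{k-1}\le1+\eta.$$
Conditioning on $a$ gives $\mathbb E[\min\{F(a),F(b)\}^2]\le\mathbb E[F(a)F(b)]\le1$. Also,
$$\mathbb E[E^2]\le16+\int_4^\infty2t\,(4/t)^3\,dt=48.$$
The first bound of Lemma 1 and Minkowski's inequality give $(\mathbb E[F(x)^2])^{1/2}\le1+48+\sqrt{48}\le56$. ∎

## Appendix B: Proof of Theorem 1

Define
$$\phi(u)=\sin\big(\min\{u/R,\ \pi/2\}\big),\qquad\gamma=\cos(56/R).$$
Then $\gamma\ge1-\beta/(2J)$, so $\gamma^J\ge1-\beta$. Call a merge *successful* if $E\le8$. A merge at height $j$ is unsuccessful with conditional probability at most $2^{-k_j}$.

Consider a successful merge with output $x$, and assume $F(a)\le F(b)$. Put
$$u=\min\Big\{\frac{F(a)+F(b)}2,\ F(a)+56\Big\},\qquad h=u-F(a)\in[0,56].$$
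Lemma 1 gives $F(x)\le u$, and by construction $F(b)\ge u+h$.

We claim that $\phi(u-h)+\phi(u+h)\ge2\gamma\phi(u)$. For $u\le\pi R/2$, this follows from $\phi(\cdot)\ge\sin(\cdot/R)$ and the sine addition formula. For larger $u$, it follows from $\phi(u+h)=1$ and $\phi(u-h)\ge\gamma$. Since $\phi$ is nondecreasing,
$$2\gamma\,\phi(F(x))\le\phi(F(a))+\phi(F(b)).$$

At an unsuccessful merge we use only $\phi\le1$. Induction over the tree shows that the root $\hat w$ satisfies
$$(2\gamma)^J\phi(F(\hat w))\le W:=\sum_{\text{leaves }x}\phi(F(x))+\sum_{\text{unsuccessful merges}}2^{\text{height}}.$$

Each leaf term lies in $[0,1]$ and has conditional mean at most $1/R$. There are fewer than $2^J$ merges, and $2^{-k_j}e^{\beta2^j}\le\beta^2/R$. Therefore
$$\mathbb Ee^{\beta W}\le\exp\big(2^J(e^\beta-1+\beta^2)/R\big)\le\exp\big(2^J(\beta+2\beta^2)/R\big).$$
Because $2^J\beta^2/R\ge\ell$, we have $W\le2^J(1+3\beta)/R$ with probability at least $1-\delta$.

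On that event, $\phi(F(\hat w))\le z:=\frac{1+3\beta}{(1-\beta)R}$, and $z^2\le\beta$. Hence
$$F(\hat w)\le R\arcsin z\le\frac{Rz}{\sqrt{1-z^2}}\le\frac{1+3\beta}{(1-\beta)^2}\le1+8\beta.$$

The number of calls is at most $2^J+6\sum_j2^{J-j}k_j=O_\beta(J2^J)$. Minimality of $J$ gives $2^J=O_\beta(\ell\sqrt{\log\ell})$, which proves the bound. ∎

## Appendix C: Proof of Lemma 3

Let $U$ and $V$ be the errors of the two calls, with $V=0$ if the second call is not made. Both are nonnegative and have mean at most $1$. Let $z=(1-s)y+sy'$ be the second answer.

*Failing.* Write $y=\sum_ip_ix_i$ as in the definition of $Q$. Then $y'=\sum_ip_i'x_i$, where
$$p_i'=\frac{1/n-(1-\beta)p_i}\beta\in\Big[0,\frac1{\beta n}\Big],\qquad\sum_ip_i'=1.$$
Convexity and the Cauchy–Schwarz inequality give $F(y')\le\sum_ip_i'F_i\le M$.

If the test fails, then $s<\frac12$. Since $F\ge0$,
$$-\lambda/2<F(z)-\lambda s\le F(y')-\lambda+V.$$
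Thus $M+V>\lambda/2$, and Markov's inequality gives the first bound.

*Passing.* Suppose the test passes with $y\ne m$. Comparing $z$ with $y$ gives $F(z)\le F(y)+\lambda s+V$. Since $\beta\le\frac12\le s$, the point $m$ lies between $y$ and $z$. Therefore
$$F(m)\le F(y)+\frac\beta s\big(F(z)-F(y)\big)\le\min_QF+\beta\lambda+U+2\beta V.$$
The final bound on $F(m)$ also holds if $y=m$. Markov's inequality for $U+2\beta V$ gives the second bound. ∎

## Appendix D: Proofs in Section 6

### D.1 Proof of Lemma 4

**The simplex.** Set $R_{T+1}=1$, and set $R_t=10T\sum_{j>t}R_j$ for $t\le T$. Let $d=1+\sum_{t\le T+1}R_t$.

Independently for each $t$, choose $n_t$ uniformly from $\{1,\dots,R_t\}$. Let $U_t$ consist of $n_t$ independent uniform unit vectors in $\mathbb R^d$. Almost surely, all these vectors are linearly independent. Group $t$ of the vertices of $K$ is $s_tU_t$, where the deterministic scales $s_1\ge\dots\ge s_{T+1}>0$ are chosen by induction.

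**One call.** Suppose $s_1,\dots,s_{t-1}$ and the first $t-1$ default answers have been defined, each using only the groups up to its own index. The next call $(C,\psi)$ then depends only on the booster's randomness and on $U_1,\dots,U_{t-1}$.

Let $P$ be the convex hull of the first $t-1$ groups, and let $P_0=\mathrm{conv}(\{0\}\cup P)$. For $p\in P_0$, let $\alpha(p)$ be the barycentric weight of $0$. Whatever the later scales are, every $x\in K$ can be written as
$$x=p+\alpha(p)z,\qquad p\in P_0,\quad z\in\mathrm{conv}\bigcup_{j\ge t}s_jU_j.\tag{7}$$
In this representation, $\|x-p\|\le s_t$ and $F_v(x)\ge1-\alpha(p)$.

Define the cone $\Gamma=\{a(x-p):a>0,\ x\in C,\ p\in P_0\}$. We distinguish three cases. Wherever no answer is specified, the default answer is the minimum-norm point of $C$.

*Case 1: $C\cap P_0=\emptyset$.* The two sets are at positive distance. If $s_t$ is smaller than that distance, (7) gives $C\cap K=\emptyset$.

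*Case 2: $C\cap P_0\ne\emptyset$ and $\mathrm{conv}\,U_t$ meets $\Gamma$.* Choose $u\in\mathrm{conv}\,U_t$, $q\in P_0$ and $a>0$ with $q+au\in C$. Let $p^*$ minimize $G(p)=\psi(p)+1-\alpha(p)$ over $C\cap P_0$.

For $0<s<a$, the intermediate value theorem gives $\vartheta\in[0,s/a]$ such that $p_s=(1-\vartheta)p^*+\vartheta q$ satisfies $\vartheta a=s\,\alpha(p_s)$. Define
$$x(s)=p_s+\alpha(p_s)\,su=(1-\vartheta)p^*+\vartheta(q+au).$$
If $s_t<a$, the default answer is $x_t=x(s_t)$. The second expression shows that $x_t\in C$. The first shows that $x_t$ lies in the convex hull of groups $1,\dots,t$, with $x_t[t]=\alpha(p_{s_t})$.

To bound its error, let
$$L(s)=\inf\{\psi(x)+1-\alpha(p):\ x\in C,\ p\in P_0,\ \|x-p\|\le s\}.$$
By (7), $\inf_C(F_v+\psi)\ge L(s_t)$. Since $F_v(x_t)=1+\sum_jv_jx_t[j]$, the error of $x_t$ is at most
$$x_t[t]+\sum_jv_jx_t[j]+\big[\psi(x(s_t))+1-\alpha(p_{s_t})-L(s_t)\big].$$
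As $s\to0$, both $x(s)$ and $p_s$ tend to $p^*$. Also $L(s)\to G(p^*)$, because $P_0$ is compact, $C$ is closed and $\psi$ is continuous. So the bracket is at most $\zeta$ for all small enough $s_t$, which gives (6).

*Case 3: $C\cap P_0\ne\emptyset$ and $\mathrm{conv}\,U_t$ misses $\Gamma$.* If $C\cap P\neq\emptyset$, the default answer minimizes $\psi$ over $C\cap P$.

Suppose that $\mathrm{conv}\bigcup_{j\ge t}U_j$ also misses $\Gamma$. A point $x\in C\cap K$ with $\alpha(p)>0$ in (7) would give $z\in\Gamma$. This is impossible, since $z$ is a positive multiple of a point of that convex hull. Hence $C\cap K=C\cap P$. Since $F_v\ge1$ on $P$, statement (i) holds for this call.

It remains to bound the probability that $\mathrm{conv}\,U_t$ misses $\Gamma$ while the larger hull meets it. Condition on the booster's randomness, the earlier groups, and $h=\sum_{j>t}n_j$. Let $\chi(n)$ be the probability that the hull of $n$ independent uniform unit vectors meets $\Gamma$. The probability in question is
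$$\frac1{R_t}\sum_{n=1}^{R_t}\big(\chi(n+h)-\chi(n)\big)\le\frac h{R_t}\le\frac1{10T}.$$

**Choice of scale.** Cases 1 and 2 require $s_t$ to lie below a positive random threshold. The law of this threshold is fixed once $s_1,\dots,s_{t-1}$ are fixed. Choose a deterministic $s_t>0$, no larger than the earlier scales, that lies below the threshold with probability at least $1-1/(10T)$. This completes the induction, and we set $s_{T+1}=s_T$.

A union bound over the $T$ calls shows that (i) holds with probability at least $\frac45$.

**The output.** An output $\hat w$ produced within $T$ default answers depends only on the booster's randomness and on $U_1,\dots,U_T$. If $\hat w\in K$ and $\hat w[T+1]>0$, then the vector in $U_{T+1}$ lies in the span of $\hat w,U_1,\dots,U_T$. This span is a proper subspace that is independent of $U_{T+1}$. So this event has probability zero, which proves (ii). ∎

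### D.2 Proof of Lemma 5

Spitzer's identity [14] states that a random walk $S_n$ with i.i.d. steps satisfies
$$\Pr(S_n\le0\text{ for all }n\ge1)=\exp\Big(-\sum_{n\ge1}\frac{\Pr(S_n>0)}n\Big).$$

Let $Y_1,Y_2,\dots$ be i.i.d. and nonnegative with mean at most $1$, and let $\bar Y_n$ be their running averages. These averages form a backward martingale, so Doob's maximal inequality gives $\Pr(\sup_n\bar Y_n>u)\le1/u$. Applying the identity to the steps $Y_i-u$, for $u>1$, gives
$$\sum_{n\ge1}\frac{\Pr(\bar Y_n>u)}n\le-\log(1-1/u).$$
Integrating against $du/u$ over $(1,\infty)$ yields
$$\sum_{n\ge1}\frac{\mathbb E\log_+\bar Y_n}n\le\int_0^1\frac{-\log(1-z)}z\,dz=\sum_{n\ge1}\frac1{n^2}=\frac{\pi_0}2.\tag{8}$$

Let $\mathbf e_1,\dots,\mathbf e_T$ be the standard basis. Define $\mathcal V$ as the set of all vectors
$$\frac1n\sum_{j=1}^n\frac{T^2}{a_j}\,\mathbf e_{i_j},\qquad1\le n\le\sqrt T,\quad i_j\in\{1,\dots,T\},\quad a_j\in\{1,\dots,T^2\}.$$
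It has at most $\sum_{n\le\sqrt T}T^{3n}\le2T^{3\sqrt T}$ elements. Each has at most $\sqrt T$ nonzero entries, all at most $T^2$.

Given the probability vector $\pi$, put $k_i=\lfloor T^2\pi_i\rfloor$ for $1\le i\le T$, and let $Z=\sum_ik_i\in(T^2-T,T^2]$. Draw $I_1,I_2,\dots$ independently with $\Pr(I_j=i)=k_i/Z$. Independently, draw $n\le\sqrt T$ with probability $1/(nH)$, where $H=\sum_{n\le\sqrt T}1/n\ge\frac12\log T$. Set
$$v=\frac1n\sum_{j=1}^n\frac{T^2}{k_{I_j}}\,\mathbf e_{I_j}\in\mathcal V.$$
Since $T^2\pi_i\ge k_i$, every realization satisfies $\langle v,\pi\rangle\ge1$.

For each $t$, we have $\langle v,q_t\rangle=(T^2/Z)\,\bar Y_n$, where the variables $Y_j=Z\,(q_t)_{I_j}/k_{I_j}$ are i.i.d. with mean at most $1$. By (8),
$$\mathbb E\log_+\langle v,q_t\rangle\le\log\frac T{T-1}+\frac{\pi_0}{2H}\le\frac2T+\frac{\pi_0}{\log T}.$$
Summing over $t$ shows that some realization of $v$ satisfies the required bound. ∎
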